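# Compressed Anomaly Detection for General Distributions: A Sharp Threshold Set by the First Differing Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $N$ independent random variables, $K$ follow an anomalous distribution and the rest follow a prevalent one. At each of $T$ time-steps we see $M$ Gaussian linear combinations of a fresh realization. Durgin et al. proved that the anomalies can be found as $T\to\infty$ if both distributions are Gaussian and satisfy a second-moment inequality. We show that any two distinct distributions will do. We then determine how large $T$ must be when the distributions first differ in their $r$-th moment, by $\Delta$, and have $2r$ finite moments. If the prevalent distribution has a smooth density with variance $\sigma^2$, and $K,M=o(N)$, exact recovery has a sharp threshold at
$$T\sim\frac{r!\,(\sigma^2N)^r}{\Delta^2\,c_r(M)}\Big(\sqrt{2\log N}+\sqrt{2\log K}\Big)^2,$$
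where $c_r$ is an explicit polynomial of degree $r$. Above the threshold, a polynomial-time algorithm succeeds without knowing $K$, $r$ or either distribution. Below it, every algorithm fails even when all of these are known.

## 1 Introduction

Monitoring a large system often comes down to finding the few components whose readings have an unusual distribution. Cho, Xu and Lai [8] proposed doing so from mixed observations, that is, from linear combinations of the readings. Their guarantees are stated through Chernoff information, and apply to tests that know both distributions and search over all candidate sets.

Durgin et al. [10] adapted faster algorithms from distributed compressed sensing [3]. Their Theorem 1 concerns the one-step greedy algorithm (OSGA), with prevalent distribution $\mathcal N(0,\sigma_1^2)$ and anomalous distribution $\mathcal N(\mu_2,\sigma_2^2)$. It states that OSGA succeeds as $T\to\infty$ if $K$ is known and $\mu_2^2+\sigma_2^2>\sigma_1^2$. Their Theorem 2 allows arbitrary means when $\sigma_2>\sigma_1$. They leave open the number of time-steps required, the estimation of $K$, and the case of non-Gaussian or heavy-tailed distributions.

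The closest later results are due to Ramesh, Murthy and Tyagi. When the prevalent variables vanish and the others are centered and subgaussian, they show that the optimal $T$ has order $(K/M)^2\log(K(N-K))$ for $(\log K)^2\le M<K/2$ [14]. A sequel treats bounded deterministic signals [15]. These results hold up to constant factors. They use the OSGA statistic, whose mean depends only on second moments.

We work in the model of [10] with general distributions. The vector $X=(X_1,\dots,X_N)$ has independent entries. They have law $\mathcal D_2$ on an unknown set $\mathfrak K$ of size $K\ge1$, and law $\mathcal D_1$ elsewhere. The matrix $\Phi\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1)$ entries and is independent of $X$. For independent copies $(\phi_t,x_t)$ of $(\Phi,X)$, we observe
$$\phi_t\quad\text{and}\quad y_t=\phi_tx_t,\qquad 1\le t\le T.$$
The task is to recover $\mathfrak K$ exactly.

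### 1.1 Contributions

Theorem 1 replaces the distributional hypotheses of both theorems of [10] by the necessary condition $\mathcal D_1\ne\mathcal D_2$. Theorems 2 and 3 are the main result. They give the optimal number of time-steps, including its leading constant, for every order $r$ at which the moments can first differ. The case $M=1$ is included.

Several ideas come from elsewhere.

- The first unmatched moment is known to govern divergences under strong additive Gaussian noise [2, 7]. Our noise is instead a projection of the other variables. It is not Gaussian, and its dimension may grow.
- To control this noise we use the vector-field method of Artstein, Ball, Barthe and Naor [1]. See [11] for the classical central limit theorem in Fisher information.
- The factor $\sqrt{2\log N}+\sqrt{2\log K}$ is familiar from variable selection in the Gaussian sequence model [5].
- We also use robust mean estimation [12], Lindeberg replacement for a soft maximum [6], and the stability of the exponential mechanism [4, 13].

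### 1.2 Organization

Section 2 presents the models, the algorithms and the guarantees. Section 3 evaluates the threshold in examples and shows why the lower bound needs its hypotheses. Section 4 concludes, and the Appendix lists notation.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathbf 1$ for the all-ones vector. The $n$-th columns of $\Phi$ and $\phi_t$ are $\Phi_n$ and $\phi_{t,n}$. Constants $C$ depend only on $\mathcal D_1,\mathcal D_2$.

## 2 Method

**Definition 1 (order).** The pair $(\mathcal D_1,\mathcal D_2)$ has *order* $r\ge1$ if both laws have finite $2r$-th moments, their moments of orders $1,\dots,r-1$ agree, and
$$\Delta=\int x^r\,d\mathcal D_2-\int x^r\,d\mathcal D_1\neq0.$$

**Definition 2 (regular law).** Given $r$, a law is *regular* if it has a positive $C^{r+1}$ density $f$ and the derivatives of $\log f$ of orders $2,\dots,r+1$ are bounded.

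Gaussian, logistic and Student laws are regular. So is the law of a bounded variable plus independent Gaussian noise. Only the lower bound uses regularity.

Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^M$, and put
$$c_k=c_k(M)=\mathbb E|G|^{2k}-\mathbb E\langle G,G'\rangle^k .$$
Thus $c_1=M$, $c_2=M(M+1)$ and $c_3=M(M+2)(M+4)$. We have $c_k=\frac12\mathbb E|G^{\otimes k}-G'^{\otimes k}|^2>0$, and $c_k/M^k\to1$ as $M\to\infty$. Hence $c_k\asymp M^k$ for fixed $k$.

For a pair of order $r$, define
$$\bar\mu=\frac1N\sum_n\mathbb EX_n,\qquad V=\sum_n\mathbb E(X_n-\bar\mu)^2,\qquad \delta=\Big(\frac{\Delta^2c_r}{r!\,V^r}\Big)^{1/2},$$
$$\ell=\sqrt{2\log N},\qquad \ell'=\sqrt{2\log K},\qquad T^*=\frac{(\ell+\ell')^2}{\delta^2}.$$
The main result concerns the following regime.

**(A)** The pair is fixed and has order $r$, $N\to\infty$, $1\le K\le N/3$, and $M/V\to0$.

Under (A) we have $V\to\infty$, $V\le CN$ and $\delta\to0$. If $\mathcal D_1$ has variance $\sigma_1^2>0$ and $K=o(N)$, then $V\sim\sigma_1^2N$, and the last condition in (A) reads $M=o(N)$.

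### 2.1 Algorithms

Like OSGA, both algorithms compute one score per variable. They report the variables whose scores lie far from the median score, so $K$ is not an input.

#### 2.1.1 The cosine algorithm

This algorithm uses one measurement per time-step. Its statistic is bounded, so no moments are needed.

> **Algorithm 1.** *Input:* $(\phi_t,y_t)_{t\le T}$.
> 1. Draw $\theta$ uniformly from $[0,1]$.
> 2. For each $n$, compute $\xi_n=\frac1T\sum_t\cos\big((y_t)_1+\theta(\phi_t)_{1n}\big)$.
> 3. Return $\{n:|\xi_n-\operatorname{med}\xi|>T^{-1/4}\}$.

#### 2.1.2 The Hermite algorithm

Define the Hermite polynomials by $\exp(sz-s^2/2)=\sum_k\mathrm{He}_k(z)s^k/k!$. For $h,u\in\mathbb R^M$, put
$$H_k(h,u)=|h|^k\,\mathrm{He}_k\Big(\frac{\langle h,u\rangle}{|h|}\Big),\qquad s_k(h,u)=\frac{H_k(h,u)-\mathbb EH_k(G,u)}{\sqrt{k!\,c_k}}.$$
These are explicit polynomials. For example, $H_2(h,u)=\langle h,u\rangle^2-|h|^2$ is the OSGA statistic corrected by the column norm. Write $[z]_B$ for $z$ clipped to $[-B,B]$.

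> **Algorithm 2.** *Input:* $(\phi_t,y_t)_{t\le T}$ and a tolerance $\eta\in(0,1)$.
> 1. Set $T_0=\lceil\sqrt T\rceil$, $T_1=T-T_0$ and $B=\eta\sqrt{T_1}/(4\ell)$.
> 2. Compute
> $$\hat\mu=\frac{\sum_{t\le T_0}\langle\phi_t\mathbf 1,y_t\rangle}{\sum_{t\le T_0}|\phi_t\mathbf 1|^2},\qquad \hat V=\frac1{MT_0}\sum_{t\le T_0}|y_t-\hat\mu\phi_t\mathbf 1|^2.$$
> 3. For $t>T_0$, set $u_t=(y_t-\hat\mu\phi_t\mathbf 1)/\sqrt{\hat V}$.
> 4. For $k=1,\dots,N$, compute the scores $\xi_n=T_1^{-1/2}\sum_{t>T_0}[s_k(\phi_{t,n},u_t)]_B$ and the set $\{n:|\xi_n-\operatorname{med}\xi|>(1+\eta)\ell\}$.
> 5. Stop at the first nonempty set and return it. If there is none, return $\emptyset$.

For fixed $r$, the first $r$ rounds take $O(MNT)$ operations, which is linear in the size of the input.

### 2.2 Theoretical Guarantees

#### 2.2.1 Arbitrary distributions

**Theorem 1.** *Let $\mathcal D_1\ne\mathcal D_2$ be any laws on $\mathbb R$, and let $M\ge1$ and $K<N/2$. For all but finitely many $\theta\in[0,1]$, Algorithm 1 errs with probability at most $2N\exp(-\sqrt T/8)$ once $T$ is large enough. Almost surely, it returns $\mathfrak K$ for all large $T$.*

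The condition $K<N/2$ identifies which law is the prevalent one.

*Proof.* A standard Gaussian vector $g$ satisfies $\mathbb E\cos\langle g,x\rangle=\exp(-|x|^2/2)$. By independence,
$$\mathbb E\xi_n=e^{-\theta^2/2}\Big(\prod_l\mathbb Ee^{-X_l^2/2}\Big)\,\frac{\mathbb Ee^{-\theta X_n-X_n^2/2}}{\mathbb Ee^{-X_n^2/2}}.$$
Only the last factor depends on $n$. It is the Laplace transform of the law of $X_n$ reweighted by $e^{-x^2/2}$, and it is entire in $\theta$. Distinct laws have distinct reweightings. So, outside a finite set of $\theta\in[0,1]$, the prevalent and anomalous means are some distance $\gamma>0$ apart.

Let $h=T^{-1/4}<\gamma/2$. By Hoeffding's inequality, all scores lie within $h/2$ of their means, except with probability at most $2N\exp(-\sqrt T/8)$. The median then lies within $h/2$ of the prevalent mean. Prevalent scores are within $h$ of the median, and anomalous scores are at distance at least $\gamma-h>h$. The last claim follows from the Borel–Cantelli lemma. ∎

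#### 2.2.2 Recovery above the threshold

**Theorem 2.** *Assume (A) and fix $\eta\in(0,1)$. If $T\ge(1+2\eta)^2T^*$, Algorithm 2 returns $\mathfrak K$ with probability tending to one.*

The rounds $k<r$ see no difference between the two classes. In round $r$, each time-step separates them by about $\delta$ standard deviations. The next lemma makes this precise.

**Lemma 1.** *Assume (A). Let the numbers $m,v$ satisfy $N(m-\bar\mu)^2/V\to0$ and $v/V\to1$. Fix $k\le r$, and put $U=\Phi(X-m\mathbf 1)/\sqrt v$ and $S_n=s_k(\Phi_n,U)$.*

*(a) For $i\in\mathfrak K$ and $j\notin\mathfrak K$, the gap $\mathbb ES_i-\mathbb ES_j$ is $0$ if $k<r$, and is $\operatorname{sgn}(\Delta)(V/v)^{r/2}\delta$ if $k=r$.*

*(b) Uniformly in $n\ne n'$, we have $\mathbb ES_n\to0$, $\mathbb ES_n^2\to1$ and $\mathbb ES_nS_{n'}\to0$. Also, $\mathbb E[S_n^2;|S_n|>B]\to0$ whenever $B\to\infty$.*

*Proof.* (a) The function $p(x)=\mathbb E[H_k(\Phi_i,U)-H_k(\Phi_j,U)\mid X=x]$ is a polynomial of degree at most $k$. By symmetry, it has mean zero when all coordinates have law $\mathcal D_1$. Among monomials of degree at most $r$, switching to the true law changes only the means of $x_l^r$ for $l\in\mathfrak K$, each by $\Delta$. This settles $k<r$.

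For $k=r$, the coefficient of $x_l^r$ is
$$v^{-r/2}\,\mathbb E\big[\langle\Phi_i,\Phi_l\rangle^r-\langle\Phi_j,\Phi_l\rangle^r\big].$$
This equals $v^{-r/2}c_r$ for $l=i$ and vanishes for the other $l\in\mathfrak K$. Dividing by $\sqrt{r!c_r}$ proves (a).

(b) We first note that
$$|X-\bar\mu\mathbf 1|^2/V\to1\quad\text{in }L^r.\tag{1}$$
Indeed, a class with zero variance contributes no fluctuation. A class with positive variance has $O(V)$ members. By the law of large numbers in $L^r$, its centered sums of $X_l^2$ and of $X_l$ have norm $o(V)$. Since $\bar\mu$ is bounded, (1) follows.

Put $\tilde X=(X-m\mathbf 1)/\sqrt v$ and $\rho^2=\sum_{l\ne n,n'}\tilde X_l^2$. Then
$$U=\Phi_n\tilde X_n+\Phi_{n'}\tilde X_{n'}+\rho g,$$
where $g$ is standard Gaussian and independent of $(X,\Phi_n,\Phi_{n'})$. By (1) and the hypotheses on $m,v$, we have $|\tilde X|\to1$ in $L^{2r}$. Also $\|\tilde X_n\|_{2r}=O(V^{-1/2})$. Hence
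$$\zeta:=|\rho-1|+\sqrt M\big(|\tilde X_n|+|\tilde X_{n'}|\big)\to0\quad\text{in }L^{2r}.$$

Let $h$ be $\Phi_n$, $\Phi_{n'}$ or an independent vector $G$, and set
$$\Gamma=1+\frac{|\langle h,g\rangle|}{|h|}+\frac{|h|+|\Phi_n|+|\Phi_{n'}|}{\sqrt M}.$$
Each moment of $\Gamma$ is bounded uniformly in $M$, and $\Gamma$ is independent of $\zeta$. Since $|\langle h,U-g\rangle|\le|h|\Gamma\zeta$,
$$|H_k(h,U)-H_k(h,g)|\le CM^{k/2}\Gamma^{3k}(\zeta+\zeta^k).$$
Therefore $S_n$ and $S_{n'}$ are within $o(1)$ in $L^2$ of $s_k(\Phi_n,g)$ and $s_k(\Phi_{n'},g)$.

Given $g$, the latter two variables are independent and centered. Their fourth moments are bounded. They have variance one, by the identity $\mathbb E_g[H_k(h,g)H_k(h',g)]=k!\langle h,h'\rangle^k$. All claims in (b) follow. ∎

*Proof of Theorem 2.*

**Normalization.** For each row $g$ of a matrix $\phi_t$ with $t\le T_0$, put $\alpha=\langle g,\mathbf 1\rangle/\sqrt N$ and $\beta=\langle g,x_t-\bar\mu\mathbf 1\rangle/\sqrt V$. With bars denoting averages over these rows,
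$$\sqrt{N/V}\,(\hat\mu-\bar\mu)=\overline{\alpha\beta}\big/\overline{\alpha^2},\qquad \hat V/V=\overline{\beta^2}-\big(\overline{\alpha\beta}\big)^2\big/\overline{\alpha^2}.$$
The variables $\alpha^2,\alpha\beta,\beta^2$ have means $1,0,1$, and they are uniformly integrable by (1). So are their averages within one time-step. Since $T_0\to\infty$, the weak law of large numbers shows that the two displayed quantities tend in probability to $0$ and $1$.

We may therefore condition on the first $T_0$ steps and treat $(\hat\mu,\hat V)$ as a pair $(m,v)$ in Lemma 1.

**Concentration.** Fix a round $k\le r$. Since $\delta\to0$, we have $B\to\infty$. Clipping changes $\mathbb E\xi_n$ by at most
$$\sqrt{T_1}\,\mathbb E[S_n^2;|S_n|>B]/B=o(\ell).\tag{2}$$
For $0\le z\le2\ell$ and large $N$, Bernstein's inequality gives
$$\mathbb P(|\xi_n-\mathbb E\xi_n|>z)\le2\exp\Big(-\frac{z^2}{2+o(1)+4Bz/(3\sqrt{T_1})}\Big)\le2\exp\Big(-\frac{z^2}{2(1+\eta)}\Big).$$
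For $L\in\{K,N\}$ and $z=\sqrt{2\log L}+\eta\ell/2$, this is at most $2L^{-1}N^{-\eta^2/8}$. So, with probability tending to one, every score is within $\ell+\eta\ell/2$ of its mean, and every anomalous score is within $\ell'+\eta\ell/2$ of its mean.

By the Chebyshev and Markov inequalities, with probability tending to one, fewer than $N/10$ prevalent scores deviate from their mean by more than $\sqrt\ell$. As $K\le N/3$, the median is then within $\sqrt\ell$ of the prevalent mean. We work on these events for all $k\le r$.

**Prevalent case.** A prevalent score is within $(1+\eta/2+o(1))\ell$ of the median, so it is not reported.

**Anomalous case.** For $k<r$, the same bound holds for anomalous scores, by Lemma 1(a) and (2). These rounds therefore return nothing. For $k=r$, the two means differ by at least $(1+2\eta-o(1))(\ell+\ell')$. Every anomalous score is then at distance at least $(1+3\eta/2-o(1))\ell$ from the median, and it is reported. ∎

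The same gap calculation gives a finite-sample bound in every dimension, without the sharp constant.

**Proposition 1.** *Let the pair have order $r$, and let $K$, $r$ and the sign of $\Delta$ be known. Put $\nu_n=\|X_n\|_{2r}^2$. For all $N>K$, $M\ge1$ and $\beta\in(0,1)$, the set $\mathfrak K$ can be recovered with probability at least $1-\beta$ if*
$$T\ge C_r\,\Delta^{-2}\Big(\max_n\nu_n+\frac1M\sum_n\nu_n\Big)^r\log\frac N\beta,$$
*where $C_r$ depends only on $r$.*

*Proof.* By the argument of Lemma 1(a), the means of $\operatorname{sgn}(\Delta)\langle\Phi_n,\Phi X\rangle^r$ in the two classes differ by $|\Delta|c_r$. For a standard normal $g$ independent of $(X,\Phi_n)$,
$$\langle\Phi_n,\Phi X\rangle=|\Phi_n|^2X_n+|\Phi_n|\Big(\sum_{l\ne n}X_l^2\Big)^{1/2}g.$$
So the statistic has variance $O_r\big((M^2\nu_n+M\sum_l\nu_l)^r\big)$.

Form $\lceil8\log(N/\beta)\rceil$ equal blocks of time-steps. For large $C_r$, each block mean has error below $|\Delta|c_r/2$ with probability at least $3/4$. By Hoeffding's inequality, the median of the block means has this accuracy for all $n$ with probability at least $1-\beta$. Select the $K$ largest medians. ∎

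#### 2.2.3 Impossibility below the threshold

**Theorem 3.** *Assume (A), and suppose that the variances of those $X_n$ whose law is regular sum to $(1-o(1))V$. Fix $\eta\in(0,1)$, and let $\mathfrak K$ be uniform among sets of size $K$. If $T\le(1-\eta)T^*$, every estimator recovers $\mathfrak K$ with probability tending to zero, even if it knows $K$, $\mathcal D_1$ and $\mathcal D_2$.*

The variance hypothesis holds whenever $\mathcal D_1$ is regular and $K=o(N)$. In that case $\mathcal D_2$ need not have a density. It also holds for all $K\le N/3$ if both laws are regular and $r\ge2$.

The proof compares $\mathfrak K$ with the sets obtained by exchanging one index. Lemma 2 describes the noise created by the other variables. Lemma 3 bounds the Kullback–Leibler divergence caused by one exchange, and Lemma 4 deduces the form of the likelihood ratio.

Let $Z=(Z_l)_{l\in J}$ be a finite family of independent variables. Each has one of at most two fixed regular laws with mean $0$ and variance $1$. Let $F$ be their joint density, and let $\Pi$ be an orthogonal projection on $\mathbb R^J$. The likelihood ratio of $\Pi(Z+w)$ against $\Pi Z$, evaluated at $\Pi Z$, is
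$$\lambda(w)=\mathbb E\big[F(Z-w)/F(Z)\,\big|\,\Pi Z\big].$$

**Lemma 2.** *There are homogeneous polynomials $\lambda_k(w)$ of degree $k\le r$, whose coefficients are functions of $\Pi Z$, such that $\lambda_0=1$ and the following hold uniformly in $J$ and $\Pi$.*

*(a) We have $\|\lambda_k(w)\|_4\le C|w|^k$. If $|w|\le1$, then $\|\lambda(w)^{\pm1}\|_4\le C$ and*
$$\Big\|\lambda(w)-\sum_{k\le r}\lambda_k(w)/k!\Big\|_4\le C|w|^{r+1}.$$

*(b) We have $\mathrm{KL}(Z+w\,\|\,Z+w')\le C|w-w'|^2$.*

*(c) As $\pi:=\max_l\Pi_{ll}\to0$, uniformly over unit vectors $e,e'$ in the range of $\Pi$,*
$$\mathbb E[\lambda_r(e)\lambda_r(e')]=r!\langle e,e'\rangle^r+o(1).$$

*Proof.* Let $f_l$ be the density of $Z_l$. Put $\psi_l=-f_l'/f_l$ and $\Psi=(\psi_l(Z_l))_l$. Regularity gives
$$|\log f_l(z-s)-\log f_l(z)-s\psi_l(z)|\le Cs^2.\tag{3}$$
Since $\mathbb E[f_l(Z_l-s)/f_l(Z_l)]=1$, we get $\mathbb E\exp\langle w,\Psi\rangle\le\exp(C|w|^2)$ for all $w$. Thus $\Psi$ is centered and subgaussian. Taking expectations in (3) proves (b).

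For (a), let $|w|\le1$ and $0\le s\le1$, and put $h(s)=\log(F(Z-sw)/F(Z))$. Then
$$h(s)=s\langle w,\Psi\rangle+O(|w|^2),\qquad h'(s)=\langle w,\Psi\rangle+O(|w|^2),$$
and $|h^{(k)}(s)|\le C|w|^k$ for $2\le k\le r+1$. Hence $\|\exp(\pm h(s))\|_4\le C$, and the $k$-th derivative of $\exp h(s)$ has $L^4$ norm at most $C|w|^k$ for $k\le r+1$. Define $\lambda_k(w)$ as the conditional expectation, given $\Pi Z$, of this derivative at $s=0$. Taylor's formula and the conditional Jensen inequality prove (a).

We prove (c) along an arbitrary sequence with $\pi\to0$.

**First derivative.** We claim that
$$\|\lambda_1(e)-\langle e,Z\rangle\|_2\to0.\tag{4}$$
For one of the densities $f$, with score $\psi$, and for $\kappa\in C_c^1(\mathbb R)$, put $\mathcal A\kappa=\kappa\psi-\kappa'=-(\kappa f)'/f$. A function in $L^2(f)$ orthogonal to every $\mathcal A\kappa$ has distributional derivative zero, so it is constant. Thus the functions $\mathcal A\kappa$ are dense among mean-zero functions.

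Moreover, $\int z\,(\mathcal A\kappa)f=\int\kappa f$ and $\int z^2f=1$. Given $\epsilon>0$, we can therefore choose, after rescaling, one $\kappa$ for each law with
$$\|\mathcal A\kappa_l(Z_l)-Z_l\|_2\le\epsilon,\qquad\mathbb E\kappa_l(Z_l)=1.$$
Set $\tau_l=1-\kappa_l$ and $\chi_l=\tau_l\psi_l-\tau_l'=\psi_l-\mathcal A\kappa_l$, with all functions evaluated at $Z_l$. The variables $\tau_l,\psi_l,\chi_l$ are centered. By independence,
$$\Big\|\langle e,\Psi\rangle-\langle e,Z\rangle-\sum_le_l\chi_l\Big\|_2\le\epsilon.\tag{5}$$

The vector field $b=(I-\Pi)(e_l\tau_l)_l$ is bounded and has bounded derivatives. It is orthogonal to the gradient of every smooth function of $\Pi Z$. Integration by parts gives $\mathbb E[\langle b,\Psi\rangle-\operatorname{div}b\mid\Pi Z]=0$. On the other hand,
$$\langle b,\Psi\rangle-\operatorname{div}b=\sum_le_l\chi_l-\sum_l\Pi_{ll}e_l\chi_l-\sum_{l\ne m}\Pi_{lm}e_m\tau_m\psi_l.$$
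The second sum has second moment at most $C_\epsilon\pi^2$. In the third sum, terms with different unordered pairs $\{l,m\}$ are orthogonal. Its second moment is therefore at most
$$C_\epsilon\sum_{l,m}\Pi_{lm}^2e_m^2=C_\epsilon\sum_m\Pi_{mm}e_m^2\le C_\epsilon\pi.$$
Hence $\mathbb E[\sum_le_l\chi_l\mid\Pi Z]\to0$ in $L^2$.

Now $\lambda_1(e)=\mathbb E[\langle e,\Psi\rangle\mid\Pi Z]$, and $\langle e,Z\rangle$ is a function of $\Pi Z$. Conditioning in (5) and letting $\epsilon\to0$ proves (4).

**Higher derivatives.** Let $g>0$ be the density of $\Pi Z$ on the range of $\Pi$. Since $\partial_eF$ is integrable, Fubini's theorem shows that $g$ is absolutely continuous on almost every line parallel to $e$, and that $\lambda_1(e)=-(\partial_eg/g)(\Pi Z)$. Put $d(y)=-(\partial_eg/g)(y)-\langle e,y\rangle$. For $s\in[0,1]$,
$$\log\lambda(se)=s\langle e,Z\rangle-\frac{s^2}2+\int_0^sd(\Pi Z-ue)\,du.$$
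By (a) and (4), uniformly in $u\in[0,1]$,
$$\mathbb E|d(\Pi Z-ue)|=\mathbb E\big[|d(\Pi Z)|\,\lambda(-ue)\big]\to0.$$
Since $\langle e,Z\rangle$ is tight, $\lambda(se)-\exp(s\langle e,Z\rangle-s^2/2)\to0$ in probability for each such $s$.

Take the $r$-th forward difference quotient at $s=0$, with step $a\le1/r$. For $\lambda(se)$, it is within $Ca$ of $\lambda_r(e)$ in $L^4$, by (a). For $\exp(sz-s^2/2)$, it tends to $\mathrm{He}_r(z)$ as $a\to0$, uniformly for bounded $z$. Letting first $\pi\to0$ and then $a\to0$ gives
$$\lambda_r(e)-\mathrm{He}_r(\langle e,Z\rangle)\to0\quad\text{in probability}.$$

The coordinates of $e$ and $e'$ are at most $\sqrt\pi$ in absolute value. Pass to any subsequence on which $\langle e,e'\rangle\to\varrho$. By Lindeberg's theorem, $(\langle e,Z\rangle,\langle e',Z\rangle)$ converges in law to a standard normal pair with correlation $\varrho$. The products $\lambda_r(e)\lambda_r(e')$ are bounded in $L^2$, so their means converge to $r!\varrho^r$. ∎

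For the next two lemmas, adopt the hypotheses of Theorem 3 and fix $\mathfrak K$, $i\in\mathfrak K$ and $j\notin\mathfrak K$. Let $P$ be the law of one observation $(\Phi,\Phi X)$. Let $Q$ be its law when $j$ replaces $i$ in $\mathfrak K$.

**Lemma 3.** $\mathrm{KL}(P\|Q)\le(1+o(1))\delta^2$.

*Proof.*

**Reduction.** Let $J$ consist of the indices other than $i,j$ whose law is regular. For $l\in J$, write $X_l=\mathbb EX_l+\varsigma_lZ_l$, where $\varsigma_l^2=\operatorname{Var}X_l$. Then $\sum_J\varsigma_l^2\sim V$ and $|J|\asymp V$. Let $A$ have columns $\varsigma_l\Phi_l$ for $l\in J$, and put
$$A^+=A^{\mathsf T}(AA^{\mathsf T})^{-1},\quad\Pi=A^+A,\quad a=A^+\Phi_i,\quad b=A^+\Phi_j,\quad\varepsilon=|a|+|b|.$$
With $X_i\sim\mathcal D_2$ and $X_j\sim\mathcal D_1$, set $w=aX_i+bX_j$ and $w'=aX_j+bX_i$.

Given $\Phi$, the measurement under $P$ is $A\Pi(Z+w)$ plus an independent term. Under $Q$ it is $A\Pi(Z+w')$ plus an independent term with the same law. By data processing, $\mathrm{KL}(P\|Q)\le\mathbb ED(\Phi)$, where
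$$D(\Phi)=\mathrm{KL}\big(\Pi(Z+w)\,\|\,\Pi(Z+w')\big)$$
is computed with $\Phi$ fixed.

**Fixed matrix.** We show that, uniformly as $\varepsilon\to0$,
$$D(\Phi)\le\frac{\Delta^2}{2(r!)^2}\|\lambda_r(a)-\lambda_r(b)\|_2^2+o(\varepsilon^{2r}).\tag{6}$$
Let $R=\max(|X_i|,|X_j|)$ and $E=\{\varepsilon R\le1\}$, so that $\mathbb P(E)=1-O(\varepsilon^{2r})$. Let $p$ and $q$ be the averages of $\lambda(w)$ and $\lambda(w')$ over $(X_i,X_j)$ conditioned on $E$. Joint convexity of the divergence and Lemma 2(b) give
$$D(\Phi)\le\mathbb E[p\log(p/q)]+C\,\mathbb E[(\varepsilon R)^2;E^c].$$
The last term is at most $C\varepsilon^{2r}\mathbb E[R^{2r};R>1/\varepsilon]=o(\varepsilon^{2r})$.

Put $\Lambda=\sum_{k\le r}\lambda_k/k!$. For every value of $(X_i,X_j)$, whether in $E$ or not, Lemma 2(a) gives
$$\|1_E\,\lambda(w)-\Lambda(w)\|_4\le C(\varepsilon R)^{r+1}.$$
The same holds for $w'$. Since the moments below order $r$ agree, the average of $\Lambda(w)-\Lambda(w')$ over $(X_i,X_j)$ is exactly $\frac{\Delta}{r!}(\lambda_r(a)-\lambda_r(b))$. As $\mathbb ER^{r+1}<\infty$,
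$$\Big\|p-q-\frac\Delta{r!}\big(\lambda_r(a)-\lambda_r(b)\big)\Big\|_4\le C\varepsilon^{r+1}.$$
In particular, $\|p-q\|_4\le C\varepsilon^r$.

Lemma 2(a) and Jensen's inequality also give $\|1/p-1\|_2\le\|1/p\|_4\|p-1\|_4\le C\varepsilon$, and likewise for $q$. Since $\mathbb Ep=\mathbb Eq=1$, we obtain (6) by taking expectations in
$$p\log(p/q)-p+q\le\frac{(p-q)^2}{2\min(p,q)}.$$
Lemma 2(b) and convexity give $D(\Phi)\le C\varepsilon^2$ for all $\varepsilon$. Together with (6), this shows that $D(\Phi)\le C\varepsilon^{2r}$ for all $\varepsilon$.

**Averaging over the matrix.** An $M\times n$ standard Gaussian matrix $W$ satisfies $\|WW^{\mathsf T}-nI\|_{\rm op}=O_{\mathbb P}(\sqrt{nM}+M)$ [9]. Applying this to each class in $J$ gives $\|AA^{\mathsf T}/V-I\|_{\rm op}\to0$ in probability. Hence
$$\max_l\Pi_{ll}=O_{\mathbb P}\big((M+\log|J|)/V\big)=o_{\mathbb P}(1),\qquad V\langle a,b\rangle=\langle\Phi_i,\Phi_j\rangle+o_{\mathbb P}(M),$$
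and similarly for $V|a|^2$ and $V|b|^2$. By (6) and Lemma 2(c),
$$D(\Phi)\le\frac{\Delta^2}{2\,r!\,V^r}\Big(|\Phi_i|^{2r}+|\Phi_j|^{2r}-2\langle\Phi_i,\Phi_j\rangle^r\Big)+o_{\mathbb P}\big((M/V)^r\big).\tag{7}$$
The first term has mean $\delta^2\asymp(M/V)^r$.

It remains to justify taking expectations. With $\Phi_J=(\Phi_l)_{l\in J}$, we have $|a|^2\le C\,\Phi_i^{\mathsf T}(\Phi_J\Phi_J^{\mathsf T})^{-1}\Phi_i$. This quadratic form has Hotelling's law $\chi^2_M/\chi^2_{|J|-M+1}$, with independent numerator and denominator. The same holds for $b$. Thus $(V/M)^rD(\Phi)\le C(V\varepsilon^2/M)^r$ is bounded in $L^2$, and so is $(V/M)^r$ times the first term of (7). Uniform integrability completes the proof. ∎

From now on, let $S_n$ be the variable of Lemma 1 with $k=r$, $m=\bar\mu$ and $v=V$, multiplied by $\operatorname{sgn}\Delta$. It is a function of the observation. Expectations are taken under $P$.

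**Lemma 4.** *The log-likelihood ratio $L=\log(dQ/dP)$ splits as $L'+L''$, where*
$$\|L'\|_\infty=o(1),\quad\mathbb EL'\ge-(1+o(1))\delta^2,\quad\|L'-\delta(S_j-S_i)\|_2=o(\delta),\quad\mathbb E|L''|=o(\delta^2).$$

*Proof.* Swapping columns $i$ and $j$ interchanges $P$ and $Q$. By Lemma 3, the two laws are therefore equivalent. Put $S=S_j-S_i$ and $\omega=\tanh(L/2)=d(Q-P)/d(Q+P)$. The swap reverses the signs of $L$, $\omega$ and $S$.

Any integrable $h$ whose sign is reversed by the swap satisfies
$$\mathbb E[\omega h]=\tfrac12\int\omega h\,d(P+Q)=\tfrac12\int h\,d(Q-P)=-\mathbb Eh.$$
So $\mathbb E[\omega L]=\mathrm{KL}(P\|Q)$ and $\mathbb E[\omega S]=\delta$. Since $\mathbb ES^2\to2$, Lemma 3 gives
$$\mathbb E[\omega(L-2\omega)]+\tfrac12\mathbb E(2\omega-\delta S)^2=\mathrm{KL}(P\|Q)-2\delta^2+\tfrac12\delta^2\,\mathbb ES^2\le\gamma\delta^2\tag{8}$$
for some positive $\gamma\to0$.

From $|L|\ge2|\omega|(1+\omega^2/3)$ we get $\omega(L-2\omega)\ge|\omega|^3|L|/4$. Both terms on the left of (8) are therefore nonnegative.

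Let $c=\gamma^{1/4}$, $L'=L\,1_{\{|\omega|\le c\}}$ and $L''=L-L'$. For large $N$,
$$|L'|\le3c,\qquad \mathbb E|L''|\le4\gamma\delta^2/c^3=o(\delta^2).$$
Since $\mathbb EL=-\mathrm{KL}(P\|Q)$, the bound on $\mathbb EL'$ follows.

Finally, $|L-2\omega|\le|\omega|^3$ when $|\omega|\le1/2$, and $4\omega^2\le2|L|$ always. Also $2\mathbb E\omega^2\le\mathbb E[\omega L]=O(\delta^2)$. Hence
$$\mathbb E(L'-2\omega)^2\le c^4\,\mathbb E\omega^2+2\,\mathbb E|L''|=o(\delta^2).$$
Combining this with (8) gives the remaining claim. ∎

*Proof of Theorem 3.* An estimator may discard data, so take $T=\lfloor(1-\eta)T^*\rfloor$. Then
$$\delta\sqrt T=(\sqrt{1-\eta}+o(1))(\ell+\ell')\asymp\ell.$$
Maximum likelihood is optimal under the uniform prior. It therefore suffices to fix $\mathfrak K$ and show that, with probability tending to one, some exchange has $\sum_tL_{ij,t}>0$. Here $L_{ij,t}$ is the ratio of Lemma 4 at time $t$.

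Choose $B=\min(\delta^{-1/4},\ell^{1/2})$, which tends to infinity, and put
$$\hat S_n=[S_n]_B-\mathbb E[S_n]_B,\qquad\xi_n=T^{-1/2}\sum_t\hat S_{n,t}.$$
By Lemma 1, $\|\hat S_n-S_n\|_2\to0$, and the covariance matrix of $(\hat S_n)_n$ is entrywise within $o(1)$ of the identity.

By Lemma 4, the centered variable $L'_{ij}-\mathbb EL'_{ij}-\delta(\hat S_j-\hat S_i)$ is bounded by $o(1)$ and has variance $o(\delta^2)$. Bernstein's inequality and a union bound give, uniformly over all pairs,
$$\sum_tL'_{ij,t}\ge\delta\sqrt T(\xi_j-\xi_i)-T\delta^2-o_{\mathbb P}(\ell^2).\tag{9}$$

**Extreme scores.** Let $\mathfrak C$ be $\mathfrak K$ or its complement. We claim that, for either sign,
$$\max_{n\in\mathfrak C}(\pm\xi_n)\ge\sqrt{2\log|\mathfrak C|}-o_{\mathbb P}(\ell).\tag{10}$$
Fix $b>0$, and let $\beta=b\ell$ and $F_\beta(z)=\beta^{-1}\log\sum_{n\in\mathfrak C}\exp(\beta z_n)$. This function is within $\ell/(2b)$ of $\max_nz_n$. The absolute values of its Hessian entries sum to at most $2\beta$. Its third derivative in a direction $h$ is at most $8\beta^2\max_n|h_n|^3$ in absolute value.

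Replace the vectors $(\pm\hat S_{n,t})_n$, one time-step at a time, by vectors of independent random signs. By Taylor's formula, $\mathbb EF_\beta(\pm\xi)$ changes in total by at most
$$o(\beta)+C\beta^2B^3/\sqrt T=o(\ell)+O(\ell\delta B^3)=o(\ell).$$

By Stirling's formula, a sum of $T$ signs exceeds $z\sqrt T$ with probability $\exp(-(1+o(1))z^2/2)$ when $z\to\infty$ and $z=o(\sqrt T)$. Since $\ell=o(\sqrt T)$, the expected maximum of $|\mathfrak C|$ independent normalized sums is at least $\sqrt{2\log|\mathfrak C|}-o(\ell)$. For bounded $|\mathfrak C|$ this bound is trivial.

Letting $b\to\infty$ proves (10) in expectation. By the Efron–Stein inequality, the maximum has variance $O(B^2)=o(\ell^2)$. This proves (10).

**Choosing the exchange.** The terms $L''$ are controlled only in mean, so we choose the pair in a way that depends little on any one time-step. Take $b=6/\eta$ and $\beta=b\ell$. Given the data, draw $(i^*,j^*)$ from $\mathfrak K\times\mathfrak K^c$ with probabilities
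$$p_{ij}\propto\exp\big(\beta(\xi_j-\xi_i)\big).$$
With probability at least $1-1/N$, the value $\xi_{j^*}-\xi_{i^*}$ is within $3\log N/\beta=\eta\ell/4$ of its maximum. By (10),
$$\xi_{j^*}-\xi_{i^*}\ge(1-\eta/4)(\ell+\ell')-o_{\mathbb P}(\ell).\tag{11}$$

Let $p^{(t)}_{ij}$ be the same probabilities with the $t$-th summand deleted from every score. Deletion changes each exponent by at most $4\beta B/\sqrt T=O(\delta B)=o(1)$. So $p_{ij}\le2p^{(t)}_{ij}$ for large $N$. Since $p^{(t)}$ is independent of time-step $t$,
$$\mathbb E\sum_t|L''_{i^*j^*,t}|\le2\sum_t\sum_{i,j}\mathbb Ep^{(t)}_{ij}\;\mathbb E|L''_{ij}|=o(T\delta^2)=o(\ell^2).\tag{12}$$

Combining (9), (11) and (12) gives
$$\sum_tL_{i^*j^*,t}\ge\sqrt{1-\eta}\,\Big(1-\frac\eta4-\sqrt{1-\eta}\Big)(\ell+\ell')^2-o_{\mathbb P}(\ell^2).$$
The large parenthesis is at least $\eta/4$. With probability tending to one, another set therefore has strictly greater likelihood than $\mathfrak K$. ∎

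## 3 Examples

### 3.1 Values of the threshold

The table evaluates $T^*$ asymptotically for $K,M=o(N)$. Theorems 2 and 3 both apply to every row. The first two pairs appear in the experiments of [10]. For the last two, the OSGA statistic has the same mean in both classes.

| $\mathcal D_1$ | $\mathcal D_2$ | $r$ | $T^*/(\ell+\ell')^2$ |
|---|---|---|---|
| $\mathcal N(0,1)$ | $\mathcal N(7,1)$ | 1 | $N/(49M)$ |
| $\mathcal N(7,1)$ | $\mathcal N(7,10)$ | 2 | $2N^2/(81M(M+1))$ |
| $\mathcal N(0,1)$ | $\mathrm{Exp}(1)-1$ | 3 | $3N^3/(2M(M+2)(M+4))$ |
| $\mathcal N(0,1)$ | uniform on $\{\pm1\}$ | 4 | $6N^4/(M(M+2)(M+3)(M+7))$ |

This quantifies the trade-off between $M$ and $T$. When the means differ, only the product $MT$ matters. In general, doubling a large $M$ divides the required $T$ by about $2^r$.

### 3.2 The hypotheses of the lower bound

*Some smoothness is needed.* Let $\mathcal D_1$ and $\mathcal D_2$ be the $\mathrm{Binomial}(r,1/2)$ law conditioned on even and on odd values. This pair has order $r$ and disjoint finite supports. One Gaussian measurement almost surely determines $X$, so $T=1$ suffices.

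*The exponent $2r$ in the moment condition cannot be lowered.* Take $\mathcal D_1=\mathcal N(0,1)$, $\mathfrak K=\{i\}$, $M=\lfloor\sqrt N\rfloor$ and $r<\alpha<2r$. Let $\mathcal D_2$ have tail $\mathbb P(|X_i|>x)\asymp x^{-\alpha}$, with moments that first differ from those of $\mathcal D_1$ at order $r$. Such a law is obtained by adding a small Pareto tail to the Gaussian density and correcting its mass and moments by a polynomial on $[-1,1]$.

Let $T=\lceil N^{\alpha/4}(\log N)^\alpha\rceil$. With probability tending to one,
$$x^*:=\max_t|(x_t)_i|\ge N^{1/4}(\log N)^{3/4}.$$
Consider the normalized correlations $\langle\phi_{t,n},y_t\rangle/|\phi_{t,n}|$. Gaussian tail bounds show that the following hold for all $n,t$, with probability tending to one:

- the prevalent variables contribute $O(\sqrt{N\log N})=o(x^*\sqrt M)$;
- the coefficient of $(x_t)_i$ is at least $\sqrt M/2$ for $n=i$, and is $O(\sqrt{\log N})$ for $n\ne i$.

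So the largest absolute correlation occurs at $n=i$. The anomaly is found although $T=o((N/M)^r)$.

## 4 Conclusion

Gaussian mixed observations identify the anomalous variables for every pair of distinct distributions. Under the moment and smoothness conditions above, the first differing moment determines the number of time-steps up to a factor $1+o(1)$. An algorithm that knows neither the distributions nor $K$ attains this number.

Three cases remain open: the sharp constant when $M$ is proportional to $V$, the lower bound for non-regular densities such as the uniform, and the exact rate when the moment condition fails.

## Appendix

| Symbol | Meaning |
|---|---|
| $N,K,M,T$ | numbers of variables, anomalies, measurements per step, and steps |
| $\mathfrak K$ | set of anomalous indices |
| $\mathcal D_1,\mathcal D_2$ | prevalent and anomalous laws |
| $r,\Delta$ | order and size of the first moment difference |
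| $\bar\mu,V$ | average mean, and total second moment about it |
| $c_k$ | $\mathbb E\lvert G\rvert^{2k}-\mathbb E\langle G,G'\rangle^k$ |
| $\delta$ | separation of the two classes per time-step |
| $\ell,\ell'$ | $\sqrt{2\log N}$ and $\sqrt{2\log K}$ |
| $T^*$ | the threshold $(\ell+\ell')^2/\delta^2$ |
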